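# How Many Irrelevant Node Features Can Joint Community Detection Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint community detection criterion of Zhang, Levina and Zhu reweights edges by feature similarities and learns the coefficient of each feature in each community. We determine how many irrelevant features this step can take. If the edges were independent observations, the answer would be half the number of edges in the community. We show that the coefficients cease to exist much earlier, at a sharp threshold of order $n\log d$, where $n$ is the number of nodes and $d$ is the order of the average degree. The constant is explicit, and we also find the rate at which the feature term decays below the threshold. Above the threshold, the criterion returns exactly the partition it would return with no features at all. When the network signal is weak, the effect of irrelevant features is not monotone: one of them can spoil the estimate, and a sharply determined larger number repairs it.

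Node features can improve community detection, and their benefit is well understood for spectral methods [2] and for the contextual block model [3, 4]. In practice many features are unrelated to the communities. The joint community detection criterion (JCDC) of Zhang, Levina and Zhu [1] deals with this by learning a coefficient vector for each community. Its authors note that a coefficient can be infinite in extreme cases. Their consistency theorem takes the dimension fixed and the coefficients bounded, so it does not say when this happens.

Existence of the coefficients is a question of linear separability, with one constraint per edge. For independent symmetric constraints, Cover [5] showed that the transition occurs when the dimension is half the number of constraints. Candès and Sur [6] found how a signal moves the transition, and Tang and Ye [7] relaxed their Gaussian assumption. The recent sharp thresholds for ellipsoid fitting [8, 9, 10] allow strongly dependent coordinates, but the constraints are still independent. Here all constraints are built from the same $n$ feature vectors. The closest work we know is by Yuxin Zhang [11], on Bradley–Terry regression with Gaussian node features. It expresses the law of the separation dimension through intrinsic volumes, and proves a sharp transition for disjoint copies of a fixed graph. Its edge covariates are differences of node features, so the design has rank less than $n$. Similarities are nonlinear, and have no such rank bound.

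In this paper we find the sharp threshold for nonlinear similarities, on block models of any diverging degree up to the complete graph. The features need not be Gaussian, and informative features may be present. The threshold is governed by a competition between the two terms in the Hoeffding decomposition of the similarity. We then derive the consequences for the estimated labels.

## 1 The criterion with irrelevant features

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes, and let $E(S)$ be the set of edges inside a node set $S$. A label vector $e$ defines communities $\mathcal E_1,\dots,\mathcal E_K$. Each pair of nodes has a vector $\phi_{ij}$ of feature similarities, and each coordinate is centered to have mean zero over all pairs. The JCDC is

$$R(e,\beta)=\sum_{k=1}^K\frac1{|\mathcal E_k|^\alpha}\sum_{i,j\in\mathcal E_k}A_{ij}\big\{w-\exp(-\langle\phi_{ij},\beta_k\rangle)\big\},$$

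with tuning parameters $\alpha>0$ and $w>1$. We leave the $\beta_k$ unconstrained, so the scaling of the coordinates of $\phi_{ij}$ is immaterial. We call $\langle\phi_{ij},\beta\rangle$ the *score* of the edge $ij$. Define

$$\Lambda(S)=\inf_\beta\frac1{|E(S)|}\sum_{ij\in E(S)}\exp(-\langle\phi_{ij},\beta\rangle)\in[0,1].\tag{1.1}$$

Optimizing over the coefficients gives

$$R^*(e)=\sup_\beta R(e,\beta)=\sum_{k=1}^K\frac{2|E(\mathcal E_k)|}{|\mathcal E_k|^\alpha}\{w-\Lambda(\mathcal E_k)\},$$

where a community without edges contributes zero. The features therefore act only through $\Lambda$. Write $R_0(e)$ for the same sum without the factors in braces. This is the criterion that uses the network alone.

We split the features into two groups. A fixed number $p_0\ge0$ are *informative*. They take finitely many values and may be related to the true labels $c_i$ in any way. The *type* $a_i$ of node $i$ consists of its label and its informative features. The informative similarities form a symmetric function $\psi(a_i,a_j)\in\mathbb R^{p_0}$.

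The other $p$ features $f_{i1},\dots,f_{ip}$ are *irrelevant*. They are i.i.d. copies of a variable $f$, independent of $A$, and are compared by a symmetric integrable kernel $s$. Its Hoeffding decomposition is

$$s(x,y)=\mathbb E s(f,f')+g(x)+g(y)+h(x,y),\qquad \mathbb E g(f)=0,\quad \mathbb E h(x,f)=0,$$

where $f'$ is an independent copy of $f$. The node term $g$ records that some feature values are more similar to everything than others are. We call $h$ the pair term.

## 2 Estimation of the weights

Let $\mathcal C_1,\dots,\mathcal C_K$ be the true communities, with $K\ge2$ fixed, and let $\mathcal A_k$ be the set of types in $\mathcal C_k$. Types are treated as deterministic. We assume the following.

1. The fraction of nodes of type $a$ is $\nu_a+O(n^{-1/3})$, with $\nu_a>0$. When $\psi$ is centered so that $\sum\nu_a\nu_{a'}\psi(a,a')=0$, the origin is interior to the convex hull of $\{\psi(a,a'):a,a'\in\mathcal A_k\}$ for each $k$.
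2. Edges are independent with probabilities $\rho_nP_{c_ic_j}$, and $d=n\rho_n\to\infty$. The entries of $P$ may depend on $n$, but stay in a fixed compact subset of $(0,\infty)$.
3. The variables $s(x,f)-\mathbb Es(x,f)$ are sub-Gaussian uniformly in $x$, and both $\mathbb Eg^2$ and $\mathbb Eh^2$ are positive.

The hull requirement in Condition 1 says that the informative features alone have finite coefficients. It is vacuous if $p_0=0$. The tail requirement in Condition 3 holds for every bounded kernel, and for $s(x,y)=-|x-y|$ with sub-Gaussian features.

Two constants determine the threshold. Let $\mathcal M_k$ be the set of symmetric probability distributions $\mu$ on $\mathcal A_k\times\mathcal A_k$ with $\sum\mu_{aa'}\psi(a,a')=0$, and write $\mu_a=\sum_{a'}\mu_{aa'}$. Define

$$\kappa=\frac{2\,\mathbb Eg^2}{\mathbb Eh^2},\qquad \chi_k=\min_{\mu\in\mathcal M_k}\sum_a\frac{\mu_a^2}{\nu_a}-1 .$$

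If $\pi_k$ is the limiting fraction of nodes in $\mathcal C_k$, then $\chi_k\ge1/\pi_k-1>0$, with equality when $p_0=0$. Put

$$\tau_k=\sqrt{2\kappa\chi_k\,p/n},\qquad p_k^*=\frac{n\log d}{\kappa\chi_k}.$$

Thus $p=p_k^*$ corresponds to $\tau_k=\sqrt{2\log d}$. To cover estimated communities, call a set $S$ *close* to $\mathcal C_k$ if

$$|S\triangle\mathcal C_k|\le n\,\min(p/n,\log d)^{-10}.$$

We write "whp" for "with probability tending to one".

**Theorem 1 (Sharp threshold).** *Under Conditions 1–3 there is a constant $C$ such that, if $p/n\to\infty$, the following hold whp for every $k$ and every $S$ close to $\mathcal C_k$.*

*(a) $\Lambda(S)\le\exp(-\tau_k^2/2+C\tau_k)$.*

*(b) If $\tau_k\le\sqrt{2\log d}-C$, then every $\beta\ne0$ gives a negative score to at least a fraction $\exp(-\tau_k^2/2-C\tau_k)$ of $E(S)$. Hence $\Lambda(S)$ is at least this fraction, and (1.1) has a unique minimizer.*

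*(c) If $\tau_k\ge\sqrt{2\log d}+C$, then some $\beta$ gives a positive score to every edge of $E(S)$. Hence $\Lambda(S)=0$, and (1.1) has no minimizer.*

The transition therefore occurs at $p_k^*+O(n\sqrt{\log d})$, whereas half the number of edges is of order $nd$. In case (b),

$$\Lambda(S)=\exp\{-\kappa\chi_k\,p/n+O(\sqrt{p/n})\}=d^{-(1+o(1))p/p_k^*}.$$

So the feature term decays to $d^{-1+o(1)}$ and then becomes exactly zero. Removing features preserves existence, so the coefficients of $\mathcal C_k$ also exist whp when $p=O(n)$.

The intuition is as follows. By aligning $\beta$ with the node terms of a community, one raises all of its scores by $\tau_k$ standard deviations of the pair term. Roughly $nd\exp(-\tau_k^2/2)$ edges remain negative. The spare dimensions can repair these edges once their number is about $n$. The proof is in the Appendix.

## 3 Consistency

We now take $\alpha=1$, the value used in the experiments of [1]. Let $\hat e$ be any maximizer of $R^*$. Let $\operatorname{err}(e)$ be the fraction of misclassified nodes, minimized over permutations of the labels, and put $\Delta=\min_{k\ne l}(P_{kk}+P_{ll}-2P_{kl})$.

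**Theorem 2 (Strong network signal).** *Assume Conditions 1–3, $p/n\to\infty$ and $\liminf\Delta>0$. Then whp the communities of $\hat e$ are close to the true ones, so Theorem 1 describes the coefficients fitted jointly with the labels. If $\min_k\tau_k\ge\sqrt{2\log d}+C$, then whp $R^*$ and $R_0$ have exactly the same maximizers.*

Above the threshold, then, the informative features do not change the label of a single node, whatever the value of $w$.

When the network signal is weak, it competes with $\Lambda$. The exponent in Theorem 1 then gives a second sharp transition.

**Theorem 3 (Weak network signal).** *Consider two equal communities with $p_0=0$, $P_{11}=P_{22}=1+d^{-\delta}$ and $P_{12}=1-d^{-\delta}$, where $0<\delta<1/2$ and $d\to\infty$. Let $f$ be Bernoulli with a fixed parameter other than $0$, $1/2$ and $1$, and let $s(x,y)=\mathbf 1(x=y)$. Fix $w$ and $0<\varepsilon<\delta$, and put $p^*=n\log d/\kappa$. Then whp:*

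*(a) if $p=0$, then $\operatorname{err}(\hat e)=O(d^{\delta-1/2})$;*

*(b) if $1\le p\le(\delta-\varepsilon)p^*$, then $\operatorname{err}(\hat e)\ge(\log d)^{-11}$;*

*(c) if $p\ge(\delta+\varepsilon)p^*$, then $\operatorname{err}(\hat e)=O(d^{-\varepsilon/2}+d^{\delta-1/2})$.*

A polynomial rate in $d$ is lost with the first irrelevant feature and regained at $p\sim\delta p^*$. At that point the noise fits the true partition well enough for the network to decide.

## 4 Examples

**Absolute differences.** Let $s(x,y)=-|x-y|$. For uniform features on $[0,1]$, we have $\mathbb Eg^2=1/180$ and $\mathbb Eh^2=8/180$, so $\kappa=1/4$. With two equal communities and $p_0=0$, the threshold is $4n\log d$. For Gaussian features, $\kappa=2\zeta/(1-2\zeta)$ with $\zeta=(\sqrt3+\pi/6-2)/(\pi-2)$, and the threshold is about $1.23\,n\log d$.

**One informative feature.** Take two equal communities and a binary feature that agrees with the label on a fraction $\vartheta\in[1/2,1)$ of each. Compare it by equality, so that $\psi=\pm1/2$. A distribution in $\mathcal M_k$ puts half its mass on discordant pairs, so the marginal of each type ranges over $[1/4,3/4]$. Therefore

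$$\chi_k=1\ \text{ if }\vartheta\le\tfrac34,\qquad \chi_k=\frac9{8\vartheta}+\frac1{8(1-\vartheta)}-1\ \text{ if }\vartheta>\tfrac34 .$$

In logistic regression any nonzero signal moves the threshold [6]. Here the signal has no first-order effect until $\vartheta$ exceeds $3/4$.

**The complete graph.** Theorem 1 does not require assortativity, so it applies to the complete graph. Fix a group containing a fraction $\pi_1$ of $n$ objects, all of whose features are irrelevant. Ask for a linear combination of the similarities under which every pair in the group is more similar than the average pair. The sharp threshold for its existence is $\pi_1n\log n/\{\kappa(1-\pi_1)\}$.

## 5 Discussion

The JCDC fits its coefficients on order $nd$ edges, but the feature term vanishes asymptotically as soon as $p\gg n$. Additional edges postpone complete separation only logarithmically.

Our results concern the global maximizer without a penalty. The implementation in [1] uses local search and a very small $\ell_1$ penalty, which we have not analyzed. We have not found the limit of $\Lambda$ when $p/n$ is constant. Theorem 3(b) rules out a polynomial rate but does not prove inconsistency. Finally, Condition 3 excludes kernels with $g=0$. The mechanism above is absent for them, which suggests removing node effects from the similarities before fitting. Their threshold remains open.

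## Appendix

### A.1 Notation and preliminary bounds

The separation argument combines entropy duality with Mendelson's small-ball method [12]. The converse constructs a dual certificate by exponential tilting. The degree needed for this follows the rule that importance sampling takes about $\exp(\text{relative entropy})$ samples [13].

Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed quantities in Conditions 1–3. Unmarked norms are Euclidean or operator norms. Rescale $s$ so that $\mathbb Eh^2=1$, and put $\sigma^2=\mathbb Eg^2$. By Condition 3 and Jensen's inequality, $g(f)$ is sub-Gaussian. Hence so is $h(x,f)$, uniformly in $x$.

In A.1–A.3 we fix $k$, write $\chi=\chi_k$ and $\tau=\tau_k=2\sigma\sqrt{\chi p/n}$, and assume

$$\tau\to\infty,\qquad\tau\le2\sqrt{\log n}.\tag{A.1}$$

Let $\mu^*\in\mathcal M_k$ attain $\chi$. Distributions in $\mathcal M_k$ are extended by zero to all other types.

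Let $g_i=(g(f_{i\ell}))_{\ell\le p}$ and $h_{ij}=(h(f_{i\ell},f_{j\ell}))_{\ell\le p}$ be the rows of matrices $G$ and $H$. Define $(Bu)_{ij}=u_i+u_j$. For a vector $\lambda$ indexed by unordered pairs, $q=B^T\lambda$ gives the total weight at each node. Let $\upsilon$ be the uniform distribution on all pairs. Then

$$\phi_{ij}=\big(\psi(a_i,a_j)-\bar\psi,\ \ g_i+g_j+h_{ij}-\bar s\big),\qquad \bar s=\tfrac2nG^T\mathbf 1+H^T\upsilon,$$

where $\bar\psi=O(n^{-1/3})$.

The variables $g_{i\ell}$ and $h_{ij\ell}$ are centered and pairwise uncorrelated. In particular, $\mathbb E\|H^T\lambda\|^2=p\|\lambda\|^2$ for fixed $\lambda$. This identity and the covariance bound for sub-Gaussian matrices [14, Theorem 4.6.1] give, whp,

$$\|GG^T-\sigma^2p\,\mathrm{Id}\|\lesssim\sqrt{pn},\quad \|G\|\lesssim\tau\sqrt n,\quad\|H^T\upsilon\|\le n^{-1/3},\quad\|\bar s\|\lesssim\tau.\tag{A.2}$$

**Lemma 4.** *Suppose a graph on at most $n$ nodes has independent edges with probabilities at most $Cd'/n$, where $d'\ge1$. Then whp $\big||E(S)|-\mathbb E|E(S)|\big|\lesssim\sqrt{d'}\,|S|$ for all $S$.*

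*Proof.* Let $|S|=r$. By Bennett's inequality, a deviation of $x=C'\sqrt{d'}\,r$ has probability at most $2\exp\{-\frac x2\log(1+x/v)\}$, where $v=Cd'r^2/n$. We have $\sqrt{d'}\log(1+y/\sqrt{d'})\ge\log(1+y)$ for $y\ge0$. So for large $C'$ the probability is at most $2(\mathrm en/r)^{-3r}$. There are at most $(\mathrm en/r)^r$ sets of size $r$, and the sum over $r$ tends to zero. ∎

**Lemma 5.** *For fixed $\lambda$ and $r\ge2$, $\big\|\sum_{i<j}\lambda_{ij}h_{ij\ell}\big\|_{L^r}\lesssim r\|\lambda\|$.*

*Proof.* The sums $M_j=\sum_{i<j}\lambda_{ij}h_{ij\ell}$ are martingale differences in $j$. Given $f_{j\ell}$, the terms of $M_j$ are independent, centered and sub-Gaussian. Hence $\|M_j\|_{L^r}^2\lesssim r\sum_{i<j}\lambda_{ij}^2$. Now apply the martingale inequality $\|\sum_jM_j\|_{L^r}^2\le(r-1)\sum_j\|M_j\|_{L^r}^2$ of [15]. ∎

### A.2 Separation

Condition on the edge set $E$, whose size is $m\asymp nd$ whp. A probability vector $\lambda$ on $E$ is *balancing* if $\sum\lambda_{ij}\phi_{ij}=0$. Let $I(\lambda)=\sum\lambda_{ij}\log(m\lambda_{ij})\ge0$. Gibbs' inequality states that, for every vector $x$,

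$$\langle\lambda,x\rangle\le I(\lambda)+\log\Big(\frac1m\sum_{ij\in E}\mathrm e^{x_{ij}}\Big).\tag{A.3}$$

**Lemma 6.** *Whp every balancing $\lambda$ satisfies $\sqrt n\,\|B^T\lambda\|\lesssim1+I(\lambda)/\tau^2$.*

*Proof.* Let $X_\ell=(g_{i\ell}+g_{j\ell}+h_{ij\ell})_{i<j}$, and define

$$\|\omega\|_*^2=\mathbb E\langle\omega,X_\ell\rangle^2=\sigma^2\|B^T\omega\|^2+\|\omega\|^2.$$

If $\lambda$ is balancing, then $\omega=\lambda-\upsilon$ is orthogonal to every $X_\ell$. Also $\|B^T\lambda\|\le\|\omega\|_*/\sigma+2/\sqrt n$.

Let $T$ consist of the vectors $\omega/\|\omega\|_*$, where $\omega=\lambda-\upsilon$ and $\lambda$ is any probability vector on $E$ with

$$\sqrt n\|\omega\|_*\ge C_1\{1+I(\lambda)/\tau^2\}.$$

It suffices to show that, for large $C_1$, whp no element of $T$ is orthogonal to every $X_\ell$.

By Lemma 5 and the Paley–Zygmund inequality, $\mathbb E\min(|\langle x,X_\ell\rangle|,1)\ge\epsilon_0$ for all $x\in T$, with a constant $\epsilon_0>0$. Let $\xi=p^{-1/2}\sum_\ell\epsilon_\ell X_\ell$, with independent random signs $\epsilon_\ell$. Symmetrization, contraction and the bounded differences inequality give, whp,

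$$\inf_{x\in T}\frac1p\sum_\ell\min(|\langle x,X_\ell\rangle|,1)\ge\frac{\epsilon_0}2-\frac2{\sqrt p}\,\mathbb E\sup_{x\in T}\langle x,\xi\rangle.\tag{A.4}$$

Write $\xi=B\xi^g+\xi^h$ according to the node and pair terms. Applying (A.3) to $\tau\xi^h$,

$$\langle\omega,\xi\rangle\le\frac{\|\omega\|_*\|\xi^g\|}\sigma+\frac{I(\lambda)}\tau+\Xi,\qquad \Xi=\frac1\tau\log\Big(1+\frac1m\sum_E\mathrm e^{\tau\xi^h_{ij}}\Big)+|\langle\upsilon,\xi^h\rangle|.$$

Each $\xi_{ij}^h$ is sub-Gaussian, so $\mathbb E\Xi\lesssim\tau$ by Jensen's inequality. The expected supremum in (A.4) is therefore $O(\sqrt n+\tau\sqrt n/C_1)$. Since $\sqrt p\asymp\tau\sqrt n$, the right side of (A.4) is positive for large $C_1$ and $n$. ∎

**Lemma 7.** *Whp, for every $S$ with $|S\setminus\mathcal C_k|\le n/\tau^2$, every balancing $\lambda$ supported on $E(S)$ has $I(\lambda)\ge\tau^2/2-C\tau$. If such a $\lambda$ exists, then $\tau\le\sqrt{2\log d}+C$.*

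*Proof.* Define

$$v_i=\frac{\mu^*_{a_i}/\nu_{a_i}-1}{\sqrt{n\chi}},\qquad\beta=\frac{G^Tv}{\sigma\sqrt p},\qquad z=H\beta.$$

Then $\|v\|^2=1+O(n^{-1/3})$, $\|v\|_\infty\lesssim n^{-1/2}$ and $|\langle\mathbf 1,v\rangle|\lesssim n^{1/6}$.

Each $\sqrt p\,z_{ij}$ is a sum of $p$ i.i.d. variables $\sigma^{-1}h_{ij\ell}\sum_{i'}v_{i'}g_{i'\ell}$. These are centered and sub-exponential. Their variance is $1+O(n^{-1/3})$, since deleting the terms $i'=i,j$ makes the two factors independent. Expanding the cumulant generating function gives $\log\mathbb E\mathrm e^{-\tau z_{ij}}=\tau^2/2+o(1)$. By Markov's inequality and (A.3), whp all probability vectors on $E$ satisfy

$$-\tau\langle\lambda,z\rangle\le I(\lambda)+\tau^2/2+\tau.\tag{A.5}$$

Now let $\lambda$ be as in the statement. Put $q=B^T\lambda$ and $x=\sqrt n\|q\|\ge2$. Let $\mu$ be the symmetric distribution of the types at the ends of an edge drawn from $\lambda$. Its mass outside $\mathcal A_k\times\mathcal A_k$ is at most $\sum_{i\in S\setminus\mathcal C_k}q_i\le x/\tau$. Also $\sum\mu_{aa'}\psi(a,a')=\bar\psi=O(n^{-1/3})$.

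Hoffman's bound [16] says that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Thus $\mu$ is within $O(x/\tau)$ of $\mathcal M_k$. On $\mathcal M_k$, first-order optimality of $\mu^*$ gives $\sum_a\mu_a(\mu_a^*/\nu_a-1)\ge\chi$. Therefore

$$\sigma\sqrt p\,\big\langle q-\tfrac2n\mathbf 1,v\big\rangle\ge\tau-Cx .$$

By (A.2), $\|G\beta-\sigma\sqrt p\,v\|\lesssim\sqrt n$ and $\|\beta\|\lesssim1$. Since $\lambda$ is balancing,

$$0=\big\langle q-\tfrac2n\mathbf 1,G\beta\big\rangle+\langle\lambda,z\rangle-\langle H^T\upsilon,\beta\rangle\ge\tau-Cx+\langle\lambda,z\rangle.$$

Combining this with (A.5) and Lemma 6 gives $(1+C/\tau)I(\lambda)\ge\tau^2/2-C\tau$, which proves the first claim.

For the second, Jensen's inequality, the bound $\|\lambda\|\le\|q\|$ and Lemma 6 give

$$I(\lambda)\le\log(m\|\lambda\|^2)\le\log(Cdx^2)\le\log d+C+2I(\lambda)/\tau^2.$$

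Hence $\log d\ge\tau^2/2-C\tau$, and the claim follows. ∎

### A.3 Existence

All graphs in this subsection are independent of the irrelevant features. Put $N=\lceil\mathrm e^\tau\rceil$, which is $n^{o(1)}$ by (A.1).

**Lemma 8.** *Fix a graph with at most $n\mathrm e^{\tau^2}$ edges. For $\beta\in\mathbb R^p$ let $z_i^*=\max_{j\sim i}|\langle h_{ij},\beta\rangle|$, with $z_i^*=0$ at isolated nodes. Whp $\|z^*\|\lesssim\tau\sqrt n\,\|\beta\|$ for all $\beta$.*

*Proof.* Choose a neighbor $j(i)$ of each non-isolated node, and fix unit vectors $u$ and $\beta$. Consider $\sum_iu_i\langle h_{ij(i)},\beta\rangle$. The terms with $j(i)<i$ are conditionally sub-Gaussian martingale differences when the nodes are revealed in increasing order. The same holds for the other terms in decreasing order. So the sum is sub-Gaussian with a constant parameter.

By the arithmetic–geometric mean inequality, there are at most $(1+2\mathrm e^{\tau^2})^n$ choices of neighbors. Take a union bound over these choices and over $1/4$-nets of the two spheres, which give at most $9^{n+p}$ pairs. The total count is $\exp\{O(n\tau^2)\}$. So whp every matrix with rows $h_{ij(i)}$ has norm $O(\tau\sqrt n)$. ∎

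The next lemma uses a special case of a theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [17, Theorem 3.3]:

> Let $X_1,\dots,X_p\in\mathbb R^M$ be independent and centered, with $M\ge p\to\infty$. Suppose all their unit linear forms have sub-exponential norm at most $L$, where $L\ge1$. If $L^2\sqrt{p/M}\log(\mathrm eM/p)\to0$ and $\max_\ell|\|X_\ell\|^2/M-1|\to0$ in probability, then $\sup_{\|\beta\|=1}|\|\sum_\ell\beta_\ell X_\ell\|^2/M-1|\to0$ in probability.

**Lemma 9.** *Let $\Gamma^0$ be an Erdős–Rényi graph on $\mathcal C_k$ with edge probability $N/n$. Whp every unit $\beta\in\mathbb R^{p_0+p}$ satisfies*

$$\sum_{ij\in\Gamma^0}|\langle\phi_{ij},\beta\rangle|\gtrsim nN\tau^{-5}.$$

*Proof.* Delete the nodes of degree above $2N$. Each edge is lost with probability $o(1)$. So whp order $nN$ edges remain between each two types in $\mathcal A_k$, equal or not. Condition on the graph. Let $\Gamma'$ consist of the $m'\asymp nN$ remaining edges within one type, and let $H',B'$ be the corresponding rows of $H,B$.

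*Step 1: quadratic bounds.* For $\epsilon=0$ and $\epsilon=N^{-3/8}$, apply the quoted theorem to $X_\ell=(H'_\ell,\epsilon B'^TH'_\ell)$. Here $H'_\ell$ is the $\ell$th column and $M=m'+n$. Since $\|B'\|\lesssim\sqrt N$, Lemma 5 gives $L\lesssim N^{1/8}$. Also $p/M\asymp\tau^2/N$, so the condition on $L$ holds.

We have $\mathbb E\|X_\ell\|^2=(1+2\epsilon^2)m'$. Moreover, $\|X_\ell\|^2$ is a sum of $n^{1+o(1)}$ terms with fourth moments at most $n^{o(1)}$ and a dependency graph of degree $n^{o(1)}$. Its fourth central moment is thus at most $n^{2+o(1)}$. Markov's inequality and a union bound over $p=n^{1+o(1)}$ columns verify the condition on the norms.

Hence whp, uniformly over $z=H'\beta'$ with unit $\beta'\in\mathbb R^p$,

$$\|z\|^2=(1+o(1))m',\qquad\|B'^Tz\|^2\lesssim N^{3/4}m'.$$

*Step 2: truncation.* Let $\tilde z_{ij}=z_{ij}\mathbf 1(|z_{ij}|\le\tau^4)$. Every truncated edge lies inside $U=\{i:z_i^*>\tau^4\}$, and $|U|\lesssim n\tau^{-6}$ by Lemma 8. By Lemma 4, every subgraph on $U$ has average degree $O(N\tau^{-6})$. Repeatedly removing a node of minimum degree orients the edges inside $U$ with out-degrees $O(N\tau^{-6})$. Thus

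$$\|z-\tilde z\|^2\lesssim N\tau^{-6}\|z^*\|^2\lesssim nN\tau^{-4}.$$

For any $u$ with $\|u\|=O(\tau\sqrt n)$, it follows that

$$\begin{aligned}\langle B'u+z,\tilde z\rangle&=\|\tilde z\|^2+\langle u,B'^Tz\rangle-\langle B'u,z-\tilde z\rangle\\&=(1+o(1))m'+O(\tau nN^{7/8})+O(nN/\tau).\end{aligned}$$

Since $\|\tilde z\|_\infty\le\tau^4$, we get $\|B'u+z\|_1\gtrsim nN\tau^{-4}$.

*Step 3: general coefficients.* Write $\beta=(\gamma,\beta')$, with $\gamma\in\mathbb R^{p_0}$. By (A.2) and Lemma 8, summing over all remaining edges gives

$$\sum|\langle g_i+g_j+h_{ij},\beta'\rangle|\lesssim\tau nN\|\beta'\|.\tag{A.6}$$

On $\Gamma'$ the score vector is $y_0\mathbf 1+B'G\beta'+H'\beta'$ for a scalar $y_0$. If $|y_0|\ge C\tau\|\beta'\|$ with $C$ large, use (A.6). Otherwise apply Step 2 with $u=(G\beta'+y_0\mathbf 1/2)/\|\beta'\|$. In both cases the sum in the lemma is $\gtrsim nN\tau^{-4}\|\beta'\|$.

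By Condition 1, the vectors $\psi(a,a')$ with $a,a'\in\mathcal A_k$ span $\mathbb R^{p_0}$. So (A.2) and (A.6) show that the sum is also at least $nN(\|\gamma\|/C-C\tau\|\beta'\|)$. Use this bound when $\tau\|\beta'\|$ is below a small constant, and the previous bound otherwise. ∎

Fix an even smooth function $\varphi\ge0$, supported on $[-1,1]$, with mean one under the standard normal distribution.

**Lemma 10.** *Let $\theta\in\mathbb R^p$ be fixed, with $t=\|\theta\|=\tau+O(1)$ and $\|\theta\|_\infty\le n^{-2/5}$. Define*

$$F_{ij}=\exp(-\langle\theta,h_{ij}\rangle-t^2/2)\,\varphi(W_{ij}),\qquad W_{ij}=t+\langle\theta,h_{ij}\rangle/t.$$

*Then $F_{ij}\le F_{\max}:=\exp(\tau^2/2+C\tau)$ and $\mathbb EF_{ij}\|h_{ij}\|^2\lesssim p$. For distinct $i,j,j'$,*

$$|\mathbb EF_{ij}-1|+|\mathbb EF_{ij}F_{ij'}-1|+\|\mathbb EF_{ij}h_{ij}+\theta\|\lesssim n^{-1/3}.$$

*Proof.* The bound on $F_{ij}$ follows from the support of $\varphi$. Put $\epsilon=\tau^2n^{-2/5}$, so that $\sum|\theta_\ell|^3\lesssim\epsilon$.

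Let $Q$ be the law obtained by tilting with $\exp(-\langle\theta,h_{ij}\rangle)$. Its normalizing constant is $\exp\{t^2/2+O(\epsilon)\}$. Under $Q$, the $h_{ij\ell}$ are independent in $\ell$. They have means $-\theta_\ell+O(\theta_\ell^2)$, variances $1+O(|\theta_\ell|)$ and bounded third absolute moments. So $W_{ij}$ has mean $O(\epsilon)$ and variance $1+O(\epsilon)$. Lindeberg replacement gives

$$\mathbb E_Q\varphi(W_{ij})=1+O(\epsilon),\qquad\mathbb E_Q\varphi'(W_{ij})=O(\epsilon),$$

the latter because $\varphi'$ is odd. The claims on $\mathbb EF_{ij}$ and $\mathbb EF_{ij}\|h_{ij}\|^2$ follow.

A Taylor expansion in the $\ell$th summand of $W_{ij}$ gives

$$\operatorname{Cov}_Q(\varphi(W_{ij}),h_{ij\ell})=\frac{\theta_\ell}t\operatorname{Var}_Q(h_{ij\ell})\,\mathbb E_Q\varphi'(W_{ij})+O(\theta_\ell^2)=O(\epsilon|\theta_\ell|).$$

Hence $\mathbb EF_{ij}h_{ij\ell}=-\theta_\ell\{1+O(\epsilon)\}$.

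For the product, tilt with $\exp(-\langle\theta,h_{ij}+h_{ij'}\rangle)$. Since $h_{ij\ell}$ and $h_{ij'\ell}$ are uncorrelated, the normalizing constant is $\exp\{t^2+O(\epsilon)\}$. Under this tilt, $(W_{ij},W_{ij'})$ has mean $O(\epsilon)$ and covariance $\mathrm{Id}+O(\epsilon)$. Lindeberg replacement in two dimensions gives $\mathbb EF_{ij}F_{ij'}=1+O(\epsilon)$. Finally, $\tau\epsilon\lesssim n^{-1/3}$. ∎

Choose a constant $C_2$ such that $D=\exp(\tau^2/2+C_2\tau)$ satisfies $D\ge N^3F_{\max}$.

**Lemma 11.** *Suppose $D\le n$, and let $\Gamma$ be an Erdős–Rényi graph on $\mathcal C_k$ with edge probability $D/n$. Whp, for every $\beta\ne0$ and every node set $U$ with $|U|\le n\tau^{-18}$, some edge of $\Gamma$ disjoint from $U$ has a negative score.*

*Proof.* Call a quantity *negligible* if its norm is $O_P(\tau^{-r})$ for every fixed $r$, and write $\approx$ for equality up to such a quantity. Negative powers of $n$ and $N$ are negligible. We construct two edge weightings whose mean similarity vectors point in opposite directions.

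By Condition 1, some $\mu^\circ\in\mathcal M_k$ is positive on all of $\mathcal A_k\times\mathcal A_k$. Put

$$\bar\mu=(1-1/\tau)\mu^*+\mu^\circ/\tau,\qquad r_{ij}=\frac{\bar\mu_{a_ia_j}}{\nu_{a_i}\nu_{a_j}},\qquad\bar q_i=\frac{2\bar\mu_{a_i}}{n\nu_{a_i}},\qquad\eta=G^T\big(\bar q-\tfrac2n\mathbf 1\big).$$

Then $1/\tau\lesssim r_{ij}\lesssim1$ on $\mathcal C_k$. Also $\|\bar q-\frac2n\mathbf 1\|^2=\frac4n\{\chi+O(1/\tau)\}$, so $\|\eta\|=\tau+O(1)$ by (A.2).

*Step 1: an untilted weighting.* Thin $\Gamma$ to a graph $\Gamma^0$ with edge probability $N/n$, and put $\lambda^0_{ij}=2r_{ij}/(nN)$ on its edges. For $i\in\mathcal C_k$ and $a\in\mathcal A_k$, the quantity

$$n\sum_{j:\,a_j=a}\lambda_{ij}^0-\frac{2\bar\mu_{a_ia}}{\nu_{a_i}}\tag{A.7}$$

has mean $O(n^{-1/3})$ and variance $O(1/N)$. Averaging its square over $i$, and using $\bar\mu\in\mathcal M_k$, we obtain

$$\sqrt n\,(B^T\lambda^0-\bar q)\approx0,\qquad\sum\lambda^0_{ij}\approx1,\qquad\sum\lambda^0_{ij}\psi(a_i,a_j)\approx0.\tag{A.8}$$

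Also $\mathbb E\|H^T\lambda^0\|^2\lesssim\tau^2/N$. With (A.2), this gives $\sum\lambda_{ij}^0\phi_{ij}\approx(0,\eta)$.

*Step 2: a tilted weighting.* Split $\mathcal C_k$ into blocks $V_1,\dots,V_N$, dividing each type as evenly as possible. Define

$$\theta^b=(1+1/\tau)\sum_{i\notin V_b}(\bar q_i-2/n)g_i .$$

By (A.2), $\|\theta^b-(1+1/\tau)\eta\|\lesssim\tau/\sqrt N$ for all $b$. The coordinates of $\theta^b$ are sub-Gaussian on the scale $n^{-1/2}$. So whp every $\theta^b$ satisfies the hypotheses of Lemma 10.

On the edges of $\Gamma$ inside $V_b$, put

$$\lambda_{ij}^1=\frac{2N}{nD}\,r_{ij}F_{ij},$$

where $F_{ij}$ is formed with $\theta^b$. Put $\lambda^1_{ij}=0$ between blocks.

The vector $\theta^b$ depends only on features outside $V_b$. All moments below for block $b$ are conditional on those features, on the event that $\theta^b$ satisfies the hypotheses of Lemma 10. The bounds are uniform. We can therefore multiply by the indicator of this event, take expectations and average over blocks.

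By Lemma 10, the analogue of (A.7) for $\lambda^1$ has mean $O(n^{-1/3})$ and variance $O(NF_{\max}/D+n^{-1/3})$. So (A.8) also holds for $\lambda^1$.

Next let $Z_b=N\sum_{ij\subset V_b}\lambda^1_{ij}h_{ij}$. Its mean is within $O(\tau n^{-1/3})$ of $-\theta^b$. Terms for disjoint pairs are independent, and $\mathbb E\|F_{ij}h_{ij}\|^2\lesssim F_{\max}p$. For two pairs sharing a node $i$, the trace of the covariance of $F_{ij}h_{ij}$ and $F_{ij'}h_{ij'}$ is at most

$$\mathbb E\big\|\mathbb E[F_{ij}h_{ij}\mid f_i]\big\|^2\lesssim\mathbb EF_{ij}^2\lesssim F_{\max}.$$

Here we used Cauchy–Schwarz and the fact that, given the features $f_i$ of node $i$, the vector $h_{ij}$ is centered with covariance at most $C\,\mathrm{Id}$. Therefore

$$\mathbb E\|Z_b-\mathbb EZ_b\|^2\lesssim\Big(\frac{N^2}{nD}\Big)^2\Big\{\frac{n^2}{N^2}\frac DnF_{\max}\,p+\frac{n^3}{N^3}\frac{D^2}{n^2}F_{\max}\Big\}\lesssim\frac{\tau^2}N.$$

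Thus $H^T\lambda^1=N^{-1}\sum_bZ_b\approx-(1+1/\tau)\eta$, and so $\sum\lambda^1_{ij}\phi_{ij}\approx(0,-\eta/\tau)$.

*Step 3: mixing.* Let $\lambda=(\lambda^0+\tau\lambda^1)/(1+\tau)$ and $q=B^T\lambda$. Then $\sum\lambda_{ij}\phi_{ij}\approx0$ and $\sqrt n(q-\bar q)\approx0$. Moreover, $\lambda_{ij}\gtrsim1/(\tau^2nN)$ on $\Gamma^0$.

Let $y_{ij}$ be the scores of a unit vector $\beta=(\gamma,\beta')$. Lemma 9 gives $\sum\lambda_{ij}|y_{ij}|\gtrsim\tau^{-7}$, while $\sum\lambda_{ij}y_{ij}$ is negligible uniformly in $\beta$. So whp, for all unit $\beta$,

$$\sum\lambda_{ij}\max(-y_{ij},0)\gtrsim\tau^{-7}.\tag{A.9}$$

*Step 4: deleting $U$.* We have $|y_{ij}|\le Y_i+Y_j$ on $\Gamma$, where $Y_i=|\langle g_i,\beta'\rangle|+z_i^*+C\tau$. By (A.2) and Lemma 8, $\|Y\|\lesssim\tau\sqrt n$.

Let $\lambda'$ be the restriction of $\lambda$ to edges meeting $U$, and let $q'=B^T\lambda'$. Then $0\le q'\le q$ and $\|q'\|_1\le2\sum_{i\in U}q_i\lesssim\tau^{-18}$. Since $q'\le\min(q',\bar q)+|q-\bar q|$ coordinatewise,

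$$\|q'\|\le\sqrt{\|\bar q\|_\infty\|q'\|_1}+\|q-\bar q\|\lesssim\tau^{-9}/\sqrt n.$$

Edges meeting $U$ therefore contribute at most $\langle q',Y\rangle\lesssim\tau^{-8}$ to (A.9). Some other edge must have a negative score. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 1.* Fix $k$, and take $C$ large compared with $C_2$ and the constants in Lemma 7. Adding features preserves separation. So if necessary we discard features until $\tau$ lies between $\sqrt{2\log d}+C$ and $\sqrt{2\log d}+C+1$. Since $d\lesssim n$, (A.1) then holds. Every close set satisfies $|S\triangle\mathcal C_k|\lesssim n\tau^{-20}$, and $|E(S)|\asymp m$ by Lemma 4.

In case (c), Lemma 7 shows that $E(S)$ supports no balancing vector. The origin is then outside the convex hull of $\{\phi_{ij}:ij\in E(S)\}$, and a separating hyperplane gives the required $\beta$.

For (a), the Gibbs variational formula and the minimax theorem give

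$$-\log\Lambda(S)=\min\{I(\lambda):\lambda\text{ balancing and supported on }E(S)\}-\log\frac m{|E(S)|},$$

where an empty minimum is $+\infty$. Lemma 7 bounds the right side below by $\tau^2/2-C\tau$.

In case (b) we have $D\le P_{kk}d\le n$. Let $J=\lfloor P_{kk}d/D\rfloor$. Independently give each edge inside $\mathcal C_k$ at most one of $J$ colors, each color having probability $D/(P_{kk}d)$. Every color class is distributed as $\Gamma$ in Lemma 11. By Markov's inequality, whp at least half of the classes satisfy its conclusion.

For every $\beta\ne0$ and every close $S$, each such class has at least $n\tau^{-18}/2$ negative edges inside $S$. Otherwise $\mathcal C_k\setminus S$, together with one end of each of these edges, would be a set $U$ contradicting the lemma. The fraction of negative edges in $E(S)$ is thus at least a constant times

$$\frac{Jn\tau^{-18}}{nd}\gtrsim\frac1{D\tau^{18}},$$

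which gives the stated bound. Each negative edge contributes more than one to the sum in (1.1), and the objective equals one at $\beta=0$. The bound on $\Lambda(S)$ follows. Finally, every nonzero direction has a negative score. The objective is therefore coercive and strictly convex, and has a unique minimizer. ∎

*Proof of Theorem 2.* As in [1], let $U_{kl}=|\mathcal E_k\cap\mathcal C_l|/n$, and put $U_k=\sum_lU_{kl}$. By Lemma 4, whp, uniformly in $e$,

$$R_0(e)=d\sum_k\frac1{U_k}\sum_{l,l'}U_{kl}U_{kl'}P_{ll'}+O(\sqrt d),\tag{A.10}$$

with empty communities omitted. The usual $k$-means variance identity then gives

$$\begin{aligned}\frac{R_0(c)-R_0(e)}d+O(d^{-1/2})&=\sum_k\frac1{U_k}\sum_{l<l'}U_{kl}U_{kl'}(P_{ll}+P_{l'l'}-2P_{ll'})\\&\ge\frac\Delta K\sum_k\big(U_k-\max_lU_{kl}\big).\end{aligned}$$

If the last sum is below $\min_l|\mathcal C_l|/n$, then sending each estimated community to its most frequent true label is a bijection. In that case the sum equals $\operatorname{err}(e)$. In either case it is $\gtrsim\operatorname{err}(e)$.

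Put $\Lambda_0=\max_k\Lambda(\mathcal C_k)$. Since $\Lambda\ge0$,

$$wR_0(\hat e)\ge R^*(\hat e)\ge R^*(c)\ge(w-\Lambda_0)R_0(c).$$

So whenever $\Delta>0$, whp

$$\operatorname{err}(\hat e)\lesssim\frac{\Lambda_0+d^{-1/2}}\Delta,\qquad\operatorname{err}(\tilde e)\lesssim\frac{d^{-1/2}}\Delta,\tag{A.11}$$

where $\tilde e$ is any maximizer of $R_0$. By Theorem 1(a), both bounds are $o(\min(p/n,\log d)^{-10})$. The communities of $\hat e$ and $\tilde e$ are therefore close to the true ones.

Above the threshold, Theorem 1(c) gives $R^*(\tilde e)=wR_0(\tilde e)$ for every maximizer $\tilde e$ of $R_0$. Any other $e$ has $R^*(e)\le wR_0(e)<wR_0(\tilde e)$. The two sets of maximizers thus coincide. ∎

*Proof of Theorem 3.* Condition 3 holds because the Bernoulli parameter is not $0$, $1/2$ or $1$. We have $\chi_k=1$ and $\Delta=4d^{-\delta}$.

If $p=0$, then $R^*=(w-1)R_0$, and (A.11) gives (a). In case (c), Theorem 1(a) gives $\Lambda_0\le d^{-\delta-\varepsilon/2}$, and (A.11) applies again.

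For (b), note that adding independent irrelevant features can only decrease $\Lambda$. Apply Theorem 1(b) with $\lceil(\delta-\varepsilon)p^*\rceil$ features. It shows that whp $\Lambda(S)\ge d^{-\delta+\varepsilon/2}$ for every $S$ that differs from a true community in at most $n(\log d)^{-11}$ nodes. By (A.10), $R_0(e)=d\{1+O(d^{-\delta})\}$ for all $e$. So every $e$ with $\operatorname{err}(e)\le(\log d)^{-11}$ has

$$R^*(e)\le d\{w-d^{-\delta+\varepsilon/2}+O(d^{-\delta})\}.$$

Now partition the nodes by the value of the first irrelevant feature. Both values occur whp, so the centered similarity for this feature is positive on every edge within a part. Both parts then have $\Lambda=0$, and this partition has $R^*=d\{w+O(d^{-\delta})\}$. It beats every $e$ above, which proves (b). ∎
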